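# Extrapolation of Overparameterized Linear Recurrent Neural Nets by Polynomial Division

Claude

*Autonomous unpublished manuscript*

## Abstract

An overparameterized Recurrent Neural Network (RNN) can fit all sequences of the training length and still err on longer ones. Cohen-Karlik et al. (2023) proved that gradient flow from a balanced initialization does not converge to such a solution, when the RNN is linear and symmetric and the training length exceeds twice the teacher's dimension. Their proof converts both networks into probability distributions and invokes a uniqueness theorem for the moment problem. Their approximate version further requires three inequalities for Wasserstein distances. In this paper we derive both theorems, at full strength, from one identity. It is proved by a linear dependence and a division with remainder, and involves no eigenvalues, distributions or interpolation. The identity also shows that loss of order $\epsilon^2$ suffices for extrapolation error $\epsilon$, which is the optimal order.

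## 1 Introduction

Sequence models are routinely run on inputs longer than those they were trained on. When a model has many more state dimensions than the data requires, the training loss does not determine its behavior on such inputs. Any *extrapolation* must then be explained by the way the model was trained.

Cohen-Karlik et al. (2023) gave such an explanation for linear RNNs with symmetric transition matrices. A student of dimension $d$ is trained by Gradient Flow (GF) on sequences of length $k$, labeled by a teacher of dimension $\hat d$. Their main theorem concerns $k>2\hat d$ and an initialization whose input and output weights coincide. It says that a zero loss limit of GF agrees with the teacher at every length, however large $d$ may be. A second theorem says that small loss gives approximate agreement.

We give a short, self-contained proof of both. Earlier proofs recover the teacher's spectral distribution, which is more than extrapolation asks for. We compute the extrapolation error directly. Take a polynomial $p$ of degree at most $\hat d$ that annihilates the teacher, and divide $z^j$ by $p^2$. This splits the error at time $j$ into two terms. The first is a linear combination of training errors. The second is a quadratic form in a vector whose squared norm is also a linear combination of training errors. Both terms therefore vanish with the loss, and both are small when the loss is small.

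The proof does not need the teacher to be balanced, stable or non-degenerate. It relaxes the loss required for accuracy $\epsilon$ up to horizon $q$ from order $\epsilon^{4\hat d(q-1)}$ to order $\epsilon^2$. Beyond elementary algebra, it uses only uniqueness for linear differential equations and, for the second theorem, the Cauchy–Schwarz inequality.

## 2 Related Work

The original proof rests on the fact that a distribution with $n$ atoms is determined by its first $2n$ moments. Cohen and Yeredor (2011) obtain this from the theory of neighborly polytopes. The fact also has a standard elementary proof; see Lemma 4 of Wu and Yang (2020), which Cohen-Karlik et al. (2023) cite as well. Inserting that proof gives the simplest earlier route to the main theorem that we know of. Once GF is known to preserve balancedness, it has four steps:

1. Diagonalize both networks by the spectral theorem.
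2. Read each network as a distribution on its eigenvalues.
3. Integrate the square of the polynomial vanishing on the teacher's atoms, to show that the student has no other atoms.
4. Match the masses of the atoms by interpolation, or equivalently by inverting a Vandermonde matrix.

The approximate theorem then needs a further argument. Compactness suffices but gives no rate, and Cohen-Karlik et al. (2023) obtain a rate from a moment comparison theorem of Wu and Yang (2020).

We keep the idea of squaring an annihilating polynomial from step 3, and **that idea is classical**. It is also at work in the theory of singular positive Hankel matrices (Curto and Fialkow, 1991), and is closely tied to termination of the Lanczos algorithm (see Pozza and Pranić, 2019). Reduction modulo a squared polynomial is likewise familiar from Markov's error formula for Gauss quadrature (see Golub and Meurant, 2010). Our contribution is to apply these two devices directly to the weight matrices. Steps 1, 2 and 4 then become unnecessary, and the same computation gives the approximate theorem with its optimal rate.

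In the RNN literature, the closest precursor is Cohen-Karlik et al. (2022), who treat a memoryless teacher. They exploit $B^\top A^2B=0$ after diagonalizing $A$, which corresponds to $p(z)=z$ below. For $k>d$ they also use the characteristic polynomial of the *student*. In system identification, Li and Mo (2023) estimate late entries of an impulse response from early ones by replacing $z^j$ with a low degree approximant that does not depend on the system. More recent studies of extrapolation address finite training sets (Slutzky et al., 2025) and large step sizes (Kamber and Parhi, 2026), which lie outside the present setting.

## 3 Linear Recurrent Neural Networks

We adopt the setting of Cohen-Karlik et al. (2023). A linear RNN of dimension $d$ has parameters $\Theta=(A,B,C)$, where $A\in\mathbb R^{d\times d}$ is symmetric, $B\in\mathbb R^{d\times1}$ and $C\in\mathbb R^{1\times d}$. It maps scalar inputs $x_t$ to scalar outputs $y_t$ through

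$$s_0=0,\qquad s_{t+1}=As_t+Bx_t,\qquad y_t=Cs_t .$$

Thus $y_k=\sum_{j<k}CA^jB\,x_{k-1-j}$, and the mapping is determined by the *impulse response* $(CA^jB)_{j\ge0}$.

Labels come from a teacher $\hat\Theta=(\hat A,\hat B,\hat C)$ of dimension $\hat d$. For inputs satisfying $\mathbb E[xx^\top]=I_k$, the expected squared error of the student at time $k$ is

$$\mathcal L(\Theta)=\sum_{j=0}^{k-1}\big(CA^jB-\hat C\hat A^j\hat B\big)^2. \tag{1}$$

The student follows GF, $\dot\Theta(\tau)=-\nabla\mathcal L(\Theta(\tau))$. Its transition matrix is parameterized by the upper triangular entries, so it is symmetric at all times.

**Definition 1.** The student **$\epsilon$-extrapolates with horizon $q$** if $|CA^jB-\hat C\hat A^j\hat B|\le\epsilon$ for $0\le j<q$. It **extrapolates** if $CA^jB=\hat C\hat A^j\hat B$ for all $j\ge0$.

**Definition 2.** Parameters $(A,B,C)$ are **balanced** if $B=C^\top$.

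## 4 Theoretical Analysis

Section 4.1 proves the main theorem, and Section 4.2 its approximate version. For a real polynomial $f$, write

$$E(f):=Cf(A)B-\hat Cf(\hat A)\hat B .$$

The map $E$ is linear, $E(z^j)$ is the error in entry $j$ of the impulse response, and $\mathcal L=\sum_{j<k}E(z^j)^2$. We use $\|\cdot\|$ for the Euclidean norm of a vector or of a polynomial's coefficients, and $\|\cdot\|_2$ for the operator norm.

### 4.1 Zero Loss Leads to Extrapolation

The following is the main theorem of Cohen-Karlik et al. (2023, Section 4.1). Their statement also assumes that $d>k$ and that the teacher is balanced. Neither assumption is used here.

**Theorem 3.** *Let $k>2\hat d$. If GF from a balanced initialization converges to $\Theta^*$ and $\mathcal L(\Theta^*)=0$, then $\Theta^*$ extrapolates.*

The proof has two ingredients. Lemma 4 is the known invariance of balancedness, and Lemma 5 is the identity that replaces the moment problem.

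**Lemma 4.** *A GF trajectory that starts balanced stays balanced.*

*Proof.* The matrix $M:=2\sum_{j<k}E(z^j)A^j$ is symmetric and continuous in $\tau$. Differentiating (1) gives $\dot B=-MC^\top$ and $\dot C^\top=-MB$. Hence $Y:=B-C^\top$ solves the linear equation $\dot Y=MY$ with $Y(0)=0$, and so $Y\equiv0$. ∎

Cohen-Karlik et al. (2023) prove this lemma by passing to the limit from gradient descent, but the equation for $Y$ appears in their analysis of near-zero initialization.

To state the identity, note that the $\hat d+1$ vectors $\hat B,\hat A\hat B,\dots,\hat A^{\hat d}\hat B\in\mathbb R^{\hat d}$ are linearly dependent. That is, some nonzero polynomial $p$ of degree at most $\hat d$ satisfies $p(\hat A)\hat B=0$. For each $j\ge0$, divide $z^j$ by $p^2$ with remainder:

$$z^j=p^2g_j+r_j .$$

These polynomials depend only on the teacher and $j$. Both $p^2$ and $r_j$ have degree at most $2\hat d$.

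**Lemma 5.** *Let the student be balanced, and set $v:=p(A)B$. Then for every $j\ge0$,*

$$E(z^j)=E(r_j)+v^\top g_j(A)\,v,\qquad \|v\|^2=E(p^2). \tag{2}$$

*Proof.* Since $A=A^\top$ and $C=B^\top$, we have $Cp(A)=v^\top$. Since $p(\hat A)\hat B=0$, every polynomial $g$ satisfies

$$E(p^2g)=Cp(A)\,g(A)\,p(A)B-0=v^\top g(A)\,v .$$

Take $g=g_j$ and $g=1$. ∎

*Proof of Theorem 3.* The point $\Theta^*$ is a limit of balanced points by Lemma 4, so it is balanced and (2) holds there. Zero loss means that $E$ vanishes on all polynomials of degree below $k$. As $k>2\hat d$, these include $p^2$ and every $r_j$. Thus (2) gives $v=0$, and then $E(z^j)=0$ for all $j$. ∎

The equation $v=0$ also exhibits the low dimensional state space that was learned. It reads $p(A)B=0$, so every $A^jB$ lies in the span of $B,AB,\dots,A^{\hat d-1}B$. The limiting student therefore keeps its state in a subspace of dimension at most $\hat d$.

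### 4.2 Small Loss Leads to Approximate Extrapolation

The next theorem contains that of Cohen-Karlik et al. (2023, Section 4.2), who further assume a balanced, stable and non-degenerate teacher.

**Theorem 6.** *Let $k>2\hat d$, and suppose that GF starts from a balanced initialization and satisfies $\|A(\tau)\|_2\le R$ throughout. For each $q\in\mathbb N$ there is a constant $K>0$, depending only on the teacher, $R$ and $q$, such that at every time*

$$\max_{0\le j<q}\big|CA^jB-\hat C\hat A^j\hat B\big|\le K\sqrt{\mathcal L(\Theta)} . \tag{3}$$

*In particular, the student $\epsilon$-extrapolates with horizon $q$ whenever $\mathcal L(\Theta)\le\epsilon^2/K^2$.*

*Proof.* By Lemma 4, (2) holds at every time. By Cauchy–Schwarz, $|E(f)|\le\|f\|\sqrt{\mathcal L}$ whenever $\deg f<k$. Applying this to $r_j$ and $p^2$ gives

$$|E(z^j)|\le|E(r_j)|+\|g_j(A)\|_2\,E(p^2)\le\big(\|r_j\|+\|g_j(A)\|_2\,\|p^2\|\big)\sqrt{\mathcal L}.$$

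Writing $g_j=\sum_i g_{j,i}z^i$, we may take $K:=1+\max_{j<q}\big(\|r_j\|+\|p^2\|\sum_i|g_{j,i}|R^i\big)$. ∎

The constant $K$ does not depend on $d$. The square root in (3) is optimal, because for $q\ge k$ the left side is at least $\sqrt{\mathcal L/k}$ by (1). Appendix A shows that the condition $k>2\hat d$ and the dependence on $R$ are both necessary.

## 5 Conclusion

The exact and approximate extrapolation theorems of Cohen-Karlik et al. (2023) both follow from identity (2), which also shows what each hypothesis does. The teacher's low dimension supplies the polynomial $p$. Balancedness and symmetry make $E(p^2)$ a squared norm. The condition $k>2\hat d$ lets the loss control that norm. GF serves only to preserve balancedness, so the conclusions hold for any training method that keeps $A=A^\top$ and $B=C^\top$.

As in the original theorems, attainment of zero or small loss is a hypothesis. We have not revisited the separate result of Cohen-Karlik et al. (2023) that near-zero initialization leads to approximate balancedness.

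## Appendix A: Necessity of the Remaining Assumptions

Nothing in this appendix is needed for Theorems 3 and 6.

### A.1 Training Sequence Length

Cohen-Karlik et al. (2023, Appendix A) use two lemmas of Wu and Yang (2020) to show that extrapolation can fail when $k\le2\hat d-1$. The example below also covers $k=2\hat d$, so the threshold is exact. It is an instance of the classical moment matching property of truncated Jacobi matrices (see Golub and Meurant, 2010).

**Proposition 7.** *Let $d>\hat d\ge1$ and $k\le2\hat d$. There is a balanced teacher, with nonzero impulse response and eigenvalues in $[-1,1]$, for which GF from some balanced initialization converges to a zero loss point that does not extrapolate.*

*Proof.* Let $P_n$ be half the adjacency matrix of the path on vertices $1,\dots,n$. Its absolute row sums are at most $1$, so its eigenvalues lie in $[-1,1]$. Take the teacher $(P_{\hat d},e_1,e_1^\top)$ and initialize the student at $(P_d,e_1,e_1^\top)$, where $e_1$ is the first standard basis vector.

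The number $2^je_1^\top P_n^je_1$ counts closed walks of length $j$ from vertex $1$. Hence $2^jE(z^j)$ counts those walks in the longer path that visit vertex $\hat d+1$. There are none for $j<2\hat d$, and there is exactly one for $j=2\hat d$. So the initialization has zero loss and does not extrapolate. It is a global minimizer, and GF stays there. ∎

### A.2 Boundedness

The following adapts an example of Cohen-Karlik et al. (2022). Take the one dimensional teacher $(0,1,1)$. For $\lambda\ge1$ and $d\ge2$, initialize the student at

$$A=\operatorname{diag}(0,\lambda,0,\dots,0),\qquad B^\top=C=(1,\lambda^{-k/2},0,\dots,0).$$

Then $E(z^j)=\lambda^{j-k}$ for all $j\ge0$. As $\lambda\to\infty$, the loss satisfies $\mathcal L\le k\lambda^{-2}\to0$ while $E(z^k)=1$. Thus, for $q>k$ and $\epsilon<1$, no positive loss threshold guarantees $\epsilon$-extrapolation with horizon $q$ for all balanced students at once.
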